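# Optimal rates for convex semi-infinite programs over a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex semi-infinite programs whose objective is split among the nodes of a time-varying network. Known first-order methods reach accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ maximizations of the constraint over its index set. We determine how many maximizations are needed, independently of the number of variables, when the constraint gradient is Lipschitz in the decision variable and has Hölder smoothness $s$ in an $m$-dimensional index. The answer is $\Theta(\varepsilon^{-\gamma})$, where
$$\gamma=\max\Big\{\frac{2m}{m+2s},\ \frac{2m+2s}{m+4s}\Big\}<2 .$$
For strongly convex objectives it is $\Theta(\varepsilon^{-m/(m+2s)})$. No concavity in the index is assumed. The upper bounds are attained by a deterministic distributed algorithm, and the lower bounds hold for all randomized centralized algorithms. The same algorithm evaluates the objective only as often, in order of magnitude, as is necessary without the constraint. For smooth objectives it uses $O(\varepsilon^{-1/2})$ communication rounds. The exponent $\gamma$ is also attained when the constraints are private.

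## 1. Introduction

A convex semi-infinite program (SIP) minimizes a convex function subject to $f(x,u)\le0$ for all $u$ in a compact set $\mathbb U$. Such programs arise in robust control and in approximation theory [10]. Most methods for them repeatedly maximize $f(x,\cdot)$ over $\mathbb U$. This is a global optimization problem, so the number of maximizations is a natural measure of cost.

Aravind, Chatterjee and Cherukuri [1] gave a first-order method for SIPs over a network. Each of its iterations uses one communication round and a bounded number of maximizations, and its error after $K$ iterations is $O(1/\sqrt K)$. They note that the network and the infinite constraint family aggravate each other's difficulties, and they name faster rates and heterogeneous constraints as open directions.

The rate $1/\sqrt K$ is optimal if $\max_u f(x,u)$ is an arbitrary Lipschitz convex function. In applications it is far from arbitrary, because $f$ is smooth and $u$ has few components. The control example in [1], for instance, has one hundred decision variables and one uncertain parameter. This paper finds the optimal rate for such problems. It also shows that the cost of the constraint and the cost of the distributed objective can be minimized simultaneously.

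### 1.1. Related works

*First-order and cutting-plane methods for SIPs.* The CoMirror method [3], its semi-infinite version [19] and the distributed method [1] have complexity $O(\varepsilon^{-2})$. Oustry and Cerulli [17] prove a bound $O(1/\varepsilon)$ for a cutting-plane method with a strongly convex objective. Yao, Lin and Yang [21] obtain accelerated rates when $f$ is concave in $u$. Cutting-set methods [14], their distributed versions [4] and distributed scenario methods [13] have dimension-dependent, asymptotic or probabilistic guarantees. We know of no earlier dimension-free bound on the number of maximizations with the exponents found here, and of no matching lower bound.

*Structured nonsmooth optimization.* For functions with $q$ unknown smooth pieces and quadratic growth, Zhang and Sra [22] prove linear convergence. Lin and Zhang [12] improve the bound to $O(q\sqrt{L/\mu}\log(1/\varepsilon))$. Gladin [8] gives a cutting-plane method that adapts to low-dimensional structure in the observed gradients. In our setting there are infinitely many pieces, and the structure holds only for the gradients at a single point. Gradients at different points need not lie near a common subspace. Obozov and Gasnikov [16] combine a regularized determinant with acceleration to obtain the optimal dependence on the ambient dimension.

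*Tools.* Our localization step is a regularized form of the inscribed ellipsoid method [18]. The regularizer is a Gaussian relative entropy, as in confidence-weighted learning and Gaussian margin machines [6, 7]. Log-determinant bounds of a similar kind appear for the second-order perceptron [5]. Our objective steps follow Lan's accelerated level method [11]. Holding the averaged point fixed during several cuts is an idea also used in [12]. The lower bound builds on Nemirovski's function [15], its smoothing [9] and random rotations [20].

### 1.2. Contributions

The table gives the order of the optimal worst-case error after $K$ maximizations. The upper and lower bounds match without logarithmic factors.

| Problem class | Optimal error |
|---|---|
| $m\ge2s$, or constraints affine in $x$ | $K^{-1/2-s/m}$ |
| $m\le2s$, nonlinear constraints | $K^{-(m+4s)/(2m+2s)}$ |
| Strongly convex objective | $K^{-1-2s/m}$ |

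For a scalar index and a Lipschitz gradient ($m=s=1$), the optimal rate is $K^{-5/4}$. For nonlinear constraints the rate tends to $K^{-2}$ as $s\to\infty$, and to the rate $K^{-1/2}$ of [1] as $m\to\infty$.

These rates hold whether or not the objective is smooth. At the same time, the algorithm uses $O(\varepsilon^{-1/2})$ gradients of a smooth objective, or $O(\varepsilon^{-2})$ subgradients of a nonsmooth one. Both orders are optimal already for unconstrained problems [15].

The improvement over [1] has a price. We need quantitative smoothness of the constraint, the nodes store their cuts, and each step solves a log-determinant program. Our bounds concern oracle calls and communication rather than arithmetic.

### 1.3. Organization

Section 2 states the problem and the cost model. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bound.

### 1.4. Notation

We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The gradient $\nabla f$ is taken in $x$. For a symmetric matrix $Q\succ0$, let
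$$E(z,Q)=\{x:(x-z)^\top Q^{-1}(x-z)\le1\}.$$
The powers of two are $1,2,4,\dots$. The letter $C$ denotes constants that depend at most on $m$ and $s$. We use the standard inequality
$$\det(I+Y_1+Y_2)\le\det(I+Y_1)\det(I+Y_2)\qquad(Y_1,Y_2\succeq0).\tag{1}$$

## 2. Problem statement

A set of $V$ nodes with identifiers in $[V]$ communicates in synchronous rounds over a time-varying directed graph. Each message contains $O(n)$ real numbers.

**Assumption 1** (Connectivity). The union of the graphs of any $B$ consecutive rounds is strongly connected.

The nodes wish to solve
$$F^*=\min\Big\{F(x):=\sum_{i=1}^VF_i(x)\ :\ x\in\mathbb X,\quad g(x):=\max_{u\in\mathbb U}f(x,u)\le0\Big\}.\tag{2}$$
Here $\mathbb X\subset\mathbb R^n$ is compact and convex with diameter $D$, $\mathbb U$ is a compact metric space, and $f$ is continuous. Each $F_i$ is continuous and convex, and only node $i$ can evaluate it and a subgradient $F_i'$. Put
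$$F'=\sum_iF_i',\qquad \ell_y(x)=F(y)+\langle F'(y),x-y\rangle .$$

**Assumption 2** (Regularity of the data).

- **(A1)** Some point of $\mathbb X$ satisfies $g<0$.
- **(A2)** For all $x,y\in\mathbb X$, we have $\|F'(y)\|\le G_F$ and
$$F(x)\le\ell_y(x)+\tfrac{L_F}2\|x-y\|^2+H\|x-y\|.$$
- **(A3)** Each $f(\cdot,u)$ is convex with an $L$-Lipschitz gradient on $\mathbb R^n$, and $\|\nabla f\|\le G$ on $\mathbb X\times\mathbb U$.

A smooth objective satisfies (A2) with $H=0$. Every objective allowed in [1] satisfies it with $L_F=0$ and $H=2G_F$.

Fix an optimizer $x^*$. By (A1) there is a multiplier $\lambda\ge0$ with
$$F(x)+\lambda g(x)\ge F^*\quad(x\in\mathbb X),\tag{3}$$
and equality holds at $x^*$.

**Assumption 3** (Smoothness in the index). We have $\mathbb U\subset[0,1]^m$ and $s>0$. Let $\bar s=\lceil s\rceil-1$. For each $x\in\mathbb X$, the map $\nabla f(x,\cdot)$ extends to a map $[0,1]^m\to\mathbb R^n$ whose partial derivatives of order at most $\bar s$ have norm at most $G$. Those of order $\bar s$ are $(s-\bar s)$-Hölder with constant $G$.

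An *$\varepsilon$-solution* is a point $x\in\mathbb X$ with $F(x)\le F^*+\varepsilon$ and $g(x)\le\varepsilon$. The nodes know $V$, $B$, $\mathbb X$ and the constants in the assumptions. We count two operations.

- A *constraint call* at $x\in\mathbb X$ returns a maximizer $u$ of $f(x,\cdot)$, together with $f(x,u)$ and $\nabla f(x,u)$. As in [1], every node can make such calls. Ties are broken by a common rule. A call duplicated at several nodes is counted once, which changes the total by a factor of at most $V$.
- An *aggregation* at $y\in\mathbb X$ makes $\ell_y$ known to all nodes. It uses one evaluation of $(F_i,F_i')$ at each node.

Under Assumption 1, a flooded message reaches a new node in every $B$ rounds until all nodes have it. Flooding the local linearizations in turn therefore performs an aggregation in at most $V(V-1)B$ rounds. No stochastic weights are needed.

The results are stated in terms of
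$$\mathcal N(\varepsilon,r)=A^{\frac{2m}{m+2s}}+A^{\frac{2m}{m+4s}}\,\kappa^{\frac{2s}{m+4s}},\qquad A=\frac{Gr}\varepsilon,\quad\kappa=\frac{Lr^2}\varepsilon.\tag{4}$$
For fixed positive $G$, $L$ and $r$, this is of order $\varepsilon^{-\gamma}$ as $\varepsilon\to0$.

## 3. A distributed alternating ellipsoid method

### 3.1. The algorithm

The index set enters the analysis through a single function. Call $d:(0,\infty)\to[0,\infty)$ an *effective-dimension bound* if, for every $\delta>0$ and $w\in\mathbb X$, there is a matrix $M\succeq I$ with
$$\log\det M\le d(\delta),\qquad\nabla f(w,u)^\top M^{-1}\nabla f(w,u)\le\delta^2\quad(u\in\mathbb U).\tag{5}$$
The matrix may depend on $w$, and the algorithm never computes it. Given such a bound, define
$$\mathcal C(\Delta,r)=\inf_{\delta>0}\Big\{1+d(\delta)+\sqrt{(1+d(\delta))\frac{Lr^2}\Delta}+\frac{\delta^2r^2}{\Delta^2}\Big\}.$$

For a point $x_0\in\mathbb X$ and a scale $\sigma>0$, let
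$$\Psi(z,Q)=\frac{\|z-x_0\|^2}{\sigma^2}+\frac{\operatorname{tr}Q}{\sigma^2}-\log\det\frac Q{\sigma^2}-n .$$
This is twice the relative entropy of the Gaussian law with mean $z$ and covariance $Q$ with respect to the one with mean $x_0$ and covariance $\sigma^2I$. In particular, $\Psi\ge0$.

For a closed convex set $Z\subset\mathbb X$ and a polyhedron $\mathcal P$, the *master problem* is
$$\Phi=\min\{\Psi(z,Q):z\in Z,\ E(z,Q)\subset\mathcal P\}.\tag{6}$$
In the variables $(z,Q^{1/2})$ it is strictly convex with compact sublevel sets. It therefore has a unique solution whenever it is feasible. Otherwise we set $\Phi=\infty$. We assume that it is solved exactly.

The basic routine tests a level $c$ at accuracy $\Delta$, given a radius $r$. Let $N$, $T$ and $J$ be the least powers of two satisfying, in this order,
$$N>512\,\mathcal C(\Delta,r),\qquad TN\ge\frac{48Lr^2}\Delta,\qquad J\ge\max\Big\{12r\sqrt{\frac{L_F}\Delta},\ \frac{1152H^2r^2}{\Delta^2}\Big\}.\tag{7}$$
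Set
$$R=\max\{N,J\},\qquad\sigma^2=\frac{2r^2}N,\qquad\rho=e^{-3/R},\qquad\theta=1-e^{-3/J},\qquad\tau=1-e^{-3/T}.$$
The feasibility tolerances are $b_0=\Delta$ and $b_j=(1-\tau)b_{j-1}+\tau\Delta/8$.

By the choice of $N$, there is $\delta>0$ at which the expression defining $\mathcal C$ is at most $N/512$. For this $\delta$,
$$T(1+d(\delta))\le\frac N2,\qquad\delta\sigma\le\frac\Delta{16},\qquad\frac{L\tau\sigma^2}2\le\frac\Delta{16}.\tag{8}$$
The first inequality is clear if $T=1$. Otherwise it follows from $T<96Lr^2/(\Delta N)$. The second follows from $N\ge512\delta^2r^2/\Delta^2$, and the third from $\tau\le3/T$ and (7). In particular, $T$ divides $N$.

The routine takes $R$ steps. We partition them in three ways: into $J$ *segments*, into $N$ *blocks* and into $T$ *epochs*. In each partition the parts are intervals of equal length. For $t'<t$, write
$$\bar z(t',t)=\frac{\sum_{l=t'+1}^t\rho^{-l}z_l}{\sum_{l=t'+1}^t\rho^{-l}} .$$

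**Algorithm 1:** $\mathrm{Test}(x_0,c,\Delta,r)$, run identically at every node.

1. Set $t=0$, $z_0=x_0$ and $\mathcal P=\mathbb R^n$. Aggregate at $x_0$ and set $Z=\{x\in\mathbb X:\ell_{x_0}(x)\le c\}$.
2. If $t=R$, return $x_R$. Otherwise solve (6), and return *fail* if $\Phi>N$.
3. Increase $t$ by one. Let $z_t$ be the center found in Step 2, and set $x_t=\rho x_{t-1}+(1-\rho)z_t$.
4. If $t$ ends a block, let $j$ be its epoch and put $\bar z=\bar z(t-R/N,t)$. Make a constraint call at
$$v=(1-\tau)x_{(j-1)R/T}+\tau\bar z,$$
obtaining $u$. If $f(v,u)\le b_j$, *accept* the block. Otherwise *reject* it: intersect $\mathcal P$ with $\{x:\langle\nabla f(v,u),x-\bar z\rangle\le0\}$, decrease $t$ by $R/N$, and go to Step 2.
5. If $t<R$ ends a segment, aggregate at $y=(1-\theta)x_t+\theta z_t$ and intersect $Z$ with $\{x:\ell_y(x)\le c\}$.
6. Go to Step 2.

The gradient used in a rejection is nonzero. Otherwise $f(\cdot,u)$ would be positive everywhere, contrary to (A1).

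Let $\Delta_0=\max\{G,G_F\}D$ and $0<\varepsilon<\Delta_0$. Put $\Delta_p=2^{-p}\Delta_0$ and $P=\lceil\log_2(\Delta_0/\varepsilon)\rceil$. Unless stated otherwise, $r_p=D$.

**Algorithm 2:** the complete method.

1. Choose a common point $x\in\mathbb X$, aggregate there, and set $\underline F=F(x)-\Delta_0$.
2. For $p=0,\dots,P-1$, put $c_j=\underline F+j\Delta_p/4$ and do the following.
   - Run $\mathrm{Test}(x,c_j,\Delta_p,r_p)$ for $j=1,2,4,\dots$ until it returns a point.
   - Regarding $j=0$ as failed, bisect to find a successful $j$ for which $j-1$ failed.
   - Replace $x$ by the point returned for $j$, and replace $\underline F$ by $c_{j-1}$.
3. Return $x$.

#### An informal description of the algorithm

- The nodes alternate between objective cuts, which restrict the center of an ellipsoid, and constraint cuts, which restrict the whole ellipsoid.
- The value $\Phi$ measures progress for both kinds of cut. It bounds the movement of the center, and it rises by a constant with each rejected block.
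- The reference point in Step 4 changes only $T$ times. Each change costs $d(\delta)$, because the constraint gradients may point in new directions. A larger $T$ weakens the effect of curvature. Balancing these two effects produces the second term in (4).
- Feasibility is checked only for block averages. This keeps the number of constraint calls independent of $J$.

### 3.2. Convergence analysis

We first compute an effective-dimension bound. Using all scales at once avoids a logarithmic loss.

**Lemma 1** (Effective dimension of a Hölder family). *Under Assumption 3 one may take $d(\delta)=C(G/\delta)^{m/s}$. With this choice,*
$$\mathcal C(\Delta,r)\le C\big(1+r\sqrt{L/\Delta}+\mathcal N(\Delta,r)\big).$$

*Proof.* Fix $w\in\mathbb X$ and write $q(u)=\nabla f(w,u)$. On a dyadic cube of side $2^{-l}$, the Taylor polynomial of $q$ of degree $\bar s$ has error at most $CG2^{-ls}$. Let $\mathcal V_l$ be the span of the coefficient vectors of these polynomials at levels $0,\dots,l$, and let $\mathcal V_{-1}=\{0\}$. For some $C_0$ depending only on $m$ and $s$,
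$$\dim\mathcal V_l\le C2^{lm},\qquad\operatorname{dist}(q(u),\mathcal V_{l-1})\le C_0G2^{-ls}\qquad(l\ge0).$$

Let $l_*\ge0$ be the least integer with $C_0G2^{-l_*s}\le\delta/2$. Let $\Pi_l$ be the orthogonal projection onto $\mathcal V_l\cap\mathcal V_{l-1}^\perp$, and let $\Pi$ be the one onto $\mathcal V_{l_*-1}^\perp$. Put
$$M=\Pi+\sum_{0\le l<l_*}4^{(s+1)(l_*-l)}\Pi_l\succeq I .$$
We have $\|\Pi q(u)\|\le\delta/2$ and $\|\Pi_lq(u)\|\le2^{s(l_*-l)}\delta/2$. Hence
$$q(u)^\top M^{-1}q(u)\le\frac{\delta^2}4\sum_{i\ge0}4^{-i}\le\delta^2 .$$
If $l_*=0$, then $M=I$. Otherwise the minimality of $l_*$ gives
$$\log\det M\le C\sum_{l<l_*}(l_*-l)2^{lm}\le C2^{(l_*-1)m}\le C(G/\delta)^{m/s}.$$

For the second claim, put $\alpha=m/s$ and $\delta=\beta G$, and take $A,\kappa$ from (4) with $\varepsilon=\Delta$. Then
$$\mathcal C\le C\big(1+\sqrt\kappa+\beta^{-\alpha}+\beta^{-\alpha/2}\sqrt\kappa+\beta^2A^2\big).$$
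For $\beta=\max\{A^{-2/(\alpha+2)},(\kappa/A^4)^{1/(\alpha+4)}\}$, each of the last three terms is at most $\mathcal N(\Delta,r)$. ∎

The next lemma shows that all nearly optimal ellipsoids share a common core. Its constants do not depend on $n$.

**Lemma 2** (Stability of the master problem). *Let $(z,Q)$ solve (6), and let $(z',Q')$ be feasible for (6). Put $\eta=\Psi(z',Q')-\Phi$.*

*(a) We have $\|z'-z\|^2\le\sigma^2\eta$.*

*(b) If $\eta\le1/100$, then $z'\in E(z,Q/4)\subset\operatorname{int}E(z',Q')$.*

*Proof.* Parametrize pairs as $(z+Q^{1/2}\xi,\ Q^{1/2}S^2Q^{1/2})$ with $S$ symmetric and positive definite. With $W=Q/\sigma^2$,
$$\Psi=\xi^\top W\xi+(\text{an affine function of }\xi)+\operatorname{tr}(WS^2)-2\log\det S .$$
Each half-space of $\mathcal P$ gives a convex constraint $\langle e_j,\xi\rangle+\|Se_j\|\le\beta_j$ with $\|e_j\|=1$. The solution is $(\xi,S)=(0,I)$, and $(0,I/2)$ satisfies these constraints strictly.

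Hence there are multipliers $\pi_j\ge0$, which vanish unless $\beta_j=1$, such that $(0,I)$ minimizes
$$\mathcal L=\Psi+2\sum_j\pi_j\big(\langle e_j,\xi\rangle+\|Se_j\|-1\big)$$
over $z+Q^{1/2}\xi\in Z$ and $S\succ0$. The minimum is $\Phi$. Stationarity in $S$ reads
$$W+\sum_j\pi_je_je_j^\top=I.\tag{9}$$

The function $\mathcal L$ is a sum of a function of $\xi$ and a function of $S$. The first is minimized at $0$ over a convex set, so it exceeds its minimum by at least $\xi^\top W\xi$. The second is $-2\log\det S$ plus a convex function, and its gradient vanishes at $I$. It therefore exceeds its minimum by at least $2(\operatorname{tr}(S-I)-\log\det S)$.

Now let $(\xi,S)$ represent $(z',Q')$, and let $\chi_i$ be the eigenvalues of $S$. Discard the indices with $\pi_j=0$. For the others, the slack $h_j=1-\langle e_j,\xi\rangle-\|Se_j\|$ is nonnegative. We obtain
$$\eta\ge\xi^\top W\xi+2\sum_j\pi_jh_j+2\sum_i(\chi_i-1-\log\chi_i).\tag{10}$$
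All terms are nonnegative and $\xi^\top W\xi=\|z'-z\|^2/\sigma^2$. This proves (a).

Suppose that $\eta\le1/100$. Since $2(\chi-1-\log\chi)\ge(\chi-1)^2/\max\{1,\chi\}$, inequality (10) gives $\chi_i\in[0.9,1.11]$ and $\|S-I\|_F\le0.11$. By (9) and (10),
$$\xi^\top W\xi\le\min\{0.01,\|\xi\|^2\}\le0.1\|\xi\|.$$
Also $|\langle e_j,\xi\rangle|\le h_j+\|(S-I)e_j\|$. Using (9), (10) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\|\xi\|^2&=\xi^\top W\xi+\sum_j\pi_j\langle e_j,\xi\rangle^2\\&\le0.1\|\xi\|+\|\xi\|\sum_j\pi_jh_j+\Big(\sum_j\pi_j\langle e_j,\xi\rangle^2\Big)^{1/2}\Big(\sum_j\pi_j\|(S-I)e_j\|^2\Big)^{1/2}\\&\le\big(0.1+0.005+\|S-I\|_F\big)\|\xi\|.\end{aligned}$$
Thus $\|\xi\|\le0.22$. In the new coordinates, $E(z,Q/4)$ is the ball of radius $1/2$ about $0$, and $E(z',Q')$ contains the ball of radius $0.9$ about $\xi$. Since $0.5+0.22<0.9$, part (b) follows. ∎

During a run of Algorithm 1, the sets $Z$ and $\mathcal P$ only shrink, even when a block is rejected. Therefore $\Phi$ never decreases, and each master solution is feasible for every earlier master problem.

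**Proposition 3** (Cost of one test). *Algorithm 1 stops after at most $101N$ constraint calls and $102J$ aggregations.*

*Proof.* Consider a rejected block. Let $(z,Q)$ and $\Phi$ be the master solution and value at its first step. Let $\Phi'$ be the value after the rejection.

Suppose that $\Phi'\le\Phi+1/100$. By Lemma 2(b), all centers of the block lie in $E(z,Q/4)$, and hence so does $\bar z$. By the same lemma, $\bar z$ is interior to the optimal ellipsoid after the rejection. This is impossible, since that ellipsoid lies in a half-space whose boundary contains $\bar z$.

Each rejected block thus raises $\Phi$ by more than $1/100$, and there are at most $100N$ rejections. An accepted block is never revisited. Hence at most $101N$ blocks are attempted, and each makes at most one constraint call.

If $J\le N$, every block has one step. Step 5 is then reached at most once for each $t$, which gives at most $J$ aggregations. If $J>N$, each attempted block makes at most $J/N$ aggregations, which gives at most $1+101J$. ∎

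The next two lemmas use the identity
$$x_t=\rho^{t-t'}x_{t'}+(1-\rho^{t-t'})\,\bar z(t',t),\tag{11}$$
which follows from Step 3. The last coefficient is $\theta$ for a segment and $\tau$ for an epoch.

**Lemma 4** (Accuracy of a successful test). *Suppose that $F(x_0)\le c+\Delta$ and $g(x_0)\le\Delta$.*

*(a) Once all blocks of epoch $j$ have been accepted, $g(x_{jR/T})\le b_j$.*

*(b) If Algorithm 1 returns $x_R$, then $g(x_R)\le\Delta/4$ and $F(x_R)\le c+\Delta/4$.*

*Proof.* The average of the centers over an epoch is a convex combination of its block averages. By (11), $x_{jR/T}$ is therefore a convex combination of accepted query points of epoch $j$. Convexity of $g$ proves (a). Moreover, $b_T=\Delta/8+\tfrac78e^{-3}\Delta\le\Delta/4$.

For the objective, let $x_t$ and $z_t$ denote the final values of these variables. Let $\Phi_t$ be the value of the master problem that produced $z_t$. The point $z_0$ is the center for $Z=\mathbb X$ and $\mathcal P=\mathbb R^n$, so we put $\Phi_0=0$. Then $\Phi_0\le\dots\le\Phi_R\le N$.

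Consider a segment $(t',t]$. The cut at $y=(1-\theta)x_{t'}+\theta z_{t'}$ was added before its centers were computed. Hence $\bar z=\bar z(t',t)$ satisfies $\ell_y(\bar z)\le c$. By Lemma 2(a), the distance $h=\|\bar z-z_{t'}\|$ satisfies $h^2\le\sigma^2(\Phi_t-\Phi_{t'})$. By (11), $x_t-y=\theta(\bar z-z_{t'})$. Thus (A2) and $\ell_y\le F$ give
$$F(x_t)-c\le(1-\theta)(F(x_{t'})-c)+\tfrac12L_F\theta^2h^2+H\theta h .$$

Over the $J$ segments, $\sum h^2\le\sigma^2N=2r^2$, and so $\sum h\le r\sqrt{2J}$. Since $\theta\le3/J$, the choice (7) yields
$$F(x_R)-c\le e^{-3}\Delta+\frac{9L_Fr^2}{J^2}+\frac{3\sqrt2\,Hr}{\sqrt J}\le\frac\Delta{16}+\frac\Delta{16}+\frac\Delta8=\frac\Delta4 .\qquad∎$$

It remains to show that a valid level is never refused. We do so by finding an ellipsoid about $x^*$ that survives every cut.

**Lemma 5** (A valid level passes the test). *In addition to the hypotheses of Lemma 4, suppose that $\|x_0-x^*\|\le r$ and $c\ge F^*$. Then Algorithm 1 does not fail.*

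*Proof.* Since $\ell_y(x^*)\le F^*\le c$, the point $x^*$ always belongs to $Z$.

Take $\delta$ as in (8). For each epoch $j$ that the run reaches, put
$$w_j=(1-\tau)x_{(j-1)R/T}+\tau x^*\in\mathbb X .$$
Convexity and Lemma 4(a), or the hypothesis on $x_0$ when $j=1$, give $g(w_j)\le(1-\tau)b_{j-1}$. Let $M_j$ satisfy (5) at $w_j$, and put $M=I+\sum_j(M_j-I)$. Then $M\succeq M_j\succeq I$, and (1) gives $\log\det M\le Td(\delta)$.

Let $\xi^\top M\xi\le\sigma^2$. Then $\|\xi\|\le\sigma$, and $|\langle\nabla f(w_j,u),\xi\rangle|\le\delta\sigma$ for all $u$. By (A3) and (8),
$$f(w_j+\tau\xi,u)\le(1-\tau)b_{j-1}+\tau\delta\sigma+\tfrac12L\tau^2\sigma^2\le b_j\qquad(u\in\mathbb U).$$
Now consider a rejection in epoch $j$, with data $v,u,\bar z$. We have $f(v,u)>b_j$ and $w_j+\tau\xi-v=\tau(x^*+\xi-\bar z)$. Convexity gives
$$\tau\langle\nabla f(v,u),x^*+\xi-\bar z\rangle\le f(w_j+\tau\xi,u)-f(v,u)<0 .$$

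Hence $E(x^*,\sigma^2M^{-1})\subset\mathcal P$ throughout the run. Since $\operatorname{tr}M^{-1}\le n$, every master value satisfies
$$\Phi\le\Psi(x^*,\sigma^2M^{-1})\le\frac{r^2}{\sigma^2}+\log\det M\le\frac N2+\frac N2=N .\qquad∎$$

We can now state the main guarantee. Let $\Lambda=1+\log(1+\lambda)$, which does not depend on $\varepsilon$.

**Theorem 6** (Optimality, feasibility and complexity guarantees). *Under Assumptions 1 and 2, Algorithm 2 returns the same $\varepsilon$-solution at every node. It makes $N_{\rm con}$ constraint calls and $N_{\rm agg}$ aggregations, and uses at most $V(V-1)B\,N_{\rm agg}$ communication rounds. These numbers satisfy the following bounds.*

*(a) For any effective-dimension bound, with an absolute constant $C$,*
$$N_{\rm con}\le C\Lambda\sum_{p<P}\mathcal C(\Delta_p,r_p),\qquad N_{\rm agg}\le C\Lambda\sum_{p<P}\Big(1+r_p\sqrt{\frac{L_F}{\Delta_p}}+\frac{H^2r_p^2}{\Delta_p^2}\Big).$$

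*(b) If Assumption 3 also holds, then*
$$N_{\rm con}\le C\Lambda\Big(P+D\sqrt{\frac L\varepsilon}+\mathcal N(\varepsilon,D)\Big)=O(\varepsilon^{-\gamma}),\qquad N_{\rm agg}\le C\Lambda\Big(P+D\sqrt{\frac{L_F}\varepsilon}+\frac{H^2D^2}{\varepsilon^2}\Big).$$

*(c) Suppose in addition that $F$ is $\mu$-strongly convex and that $\mu$ and a bound $\bar\lambda\ge\lambda$ are known. With $r_p=\sqrt{2(1+\bar\lambda)\Delta_p/\mu}$,*
$$N_{\rm con}=O\big(\varepsilon^{-m/(m+2s)}\big),\qquad N_{\rm agg}=O\big(\log(1/\varepsilon)+H^2/\varepsilon\big).$$

*The constants implicit in $O(\cdot)$ do not depend on $\varepsilon$ or $n$.*

*Proof.* (i) We show by induction that at the start of stage $p$,
$$\underline F\le F^*,\qquad F(x)\le\underline F+\Delta_p,\qquad g(x)\le\Delta_p.\tag{12}$$
For $p=0$ this follows from the gradient bounds and $\|x-x^*\|\le D$.

Assume (12). Then $\|x-x^*\|\le r_p$. This is clear for $r_p=D$. In case (c), strong convexity and (3) give
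$$\tfrac\mu2\|x-x^*\|^2\le F(x)+\lambda g(x)-F^*\le(1+\lambda)\Delta_p .$$
Lemmas 4 and 5 therefore apply to the tests of this stage.

By (3) and (12), $F^*\le\underline F+(1+\lambda)\Delta_p$. Hence every test with $j\ge4(1+\lambda)$ succeeds, and the search uses $O(\Lambda)$ tests. For the final $j$ we have $c_{j-1}\le F^*$, by Lemma 5 if $j>1$ and by (12) if $j=1$. By Lemma 4, the new point satisfies $F\le c_{j-1}+\Delta_p/2$ and $g\le\Delta_p/4$. This proves (12) for $p+1$.

Since $\Delta_P\le\varepsilon$, the output is an $\varepsilon$-solution. All nodes perform the same deterministic computation on the same data, and they communicate only during aggregations. Proposition 3 and (7) give (a).

(ii) Insert Lemma 1 into (a). For $r_p=D$, each nonconstant term grows geometrically in $p$, and $\Delta_{P-1}>\varepsilon$. This gives (b). The bound on $N_{\rm con}$ is $O(\varepsilon^{-\gamma})$ because $\gamma>1/2$.

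(iii) In case (c), the ratio $r_p^2/\Delta_p$ is constant. The two terms of $\mathcal N(\Delta_p,r_p)$ are proportional to $\Delta_p^{-m/(m+2s)}$ and $\Delta_p^{-m/(m+4s)}$. The term $H^2r_p^2/\Delta_p^2$ is proportional to $H^2/\Delta_p$. Summing over the stages gives (c). ∎

The method also handles the heterogeneous constraints left open in [1].

**Corollary 7** (Private constraints). *Suppose that only node $i$ can access a constraint $(f_i,\mathbb U_i)$ satisfying (A3) and Assumption 3. Suppose that Assumption 1, (A1) and (A2) hold for the joint problem. For fixed $V$ and $B$, an $\varepsilon$-solution can be found with $O(\varepsilon^{-\gamma})$ constraint calls per node. If $H=0$, the method uses $O(\varepsilon^{-\gamma})$ rounds.*

*Proof.* Let $\mathbb U$ be the disjoint union of the sets $\mathbb U_i$. If $M_i$ satisfies (5) for $f_i$, then $I+\sum_i(M_i-I)$ works for the union. By (1) and Lemma 1, we may take $d(\delta)=CV(G/\delta)^{m/s}$, which leaves the exponents unchanged.

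To make a constraint call, each node solves its own maximization. For $(V-1)B$ rounds, the nodes then forward the largest value seen and its gradient, breaking ties by identifier. Algorithm 1 uses nothing else from a call, so Theorem 6 applies. ∎

**Remark 8** (Communication). For a shared constraint and a smooth objective, Theorem 6 gives $O(\varepsilon^{-1/2})$ rounds. For Lipschitz functions $F_i$ with computable proximal maps, replace each $F_i$ by its Moreau envelope over $\mathbb X$ with parameter of order $\varepsilon$. This changes $F$ by $O(\varepsilon)$ on $\mathbb X$ and gives $H=0$ and $L_F=O(1/\varepsilon)$. The multiplier stays bounded by (A1). The algorithm then uses $O(1/\varepsilon)$ rounds and still $O(\varepsilon^{-\gamma})$ constraint calls.

Both round counts match, in $\varepsilon$, the bounds that Arjevani and Shamir [2] prove without a semi-infinite constraint, for algorithms satisfying their span assumption. We do not claim optimal dependence on $V$ or $B$.

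**Remark 9** (Polynomial dependence on the index). Suppose that at each $w$ the gradients $\nabla f(w,\cdot)$ span a space of dimension at most $q$, with orthogonal projection $\Pi$. This holds when $f$ is a polynomial of fixed degree in $u$, as in both examples of [1]. The matrix $M=I+(G/\delta)^2\Pi$ shows that $d(\delta)=q\log(1+G^2/\delta^2)$ is admissible. Taking $\delta=\Delta_p/r_p$ in Theorem 6(a) gives $O(\varepsilon^{-1/2}\sqrt{\log(1/\varepsilon)})$ constraint calls. With the radii of part (c), it gives $O(\log^2(1/\varepsilon))$ calls for strongly convex objectives.

## 4. A matching lower bound

We now allow the algorithm to be centralized and randomized, and to know the objective. A *query* is either a constraint call or an evaluation of $f$ and $\nabla f$ at any chosen pair $(x,u)\in\mathbb X\times\mathbb U$.

Write $x=(\zeta,t)\in\mathbb R^n\times\mathbb R$. Let $\mathbb X$ be the ball of radius $D/2$ about the origin, let $\mathbb U=[0,1]^m$, and let
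$$F(x)=\tfrac G2t+\tfrac\mu2\|x\|^2,\qquad\mu\ge0.\tag{13}$$
Fix $0<r\le D/2$ with $\mu r^2\le2\varepsilon$, and take $A$ and $\kappa$ from (4).

The hard instance places $k$ smooth convex functions in disjoint parts of the index set. Each function hides $T$ directions. For integers $k,T\ge1$, put
$$N=kT,\qquad a=\frac r{\sqrt N},\qquad\nu=\frac{10\varepsilon}a,\qquad\omega=\frac a{8T}.$$
Let $(v_{ij})_{i\in[k],j\in[T]}$ be orthonormal vectors in $\mathbb R^n$. For $l\in[T]$, define
$$\varphi_i^l(\zeta)=\nu\max_{j\le l}\Big\{a\Big(1-\frac j{2T}\Big)-\langle v_{ij},\zeta\rangle\Big\},\qquad h_i^l(\zeta)=\min_\xi\Big\{\varphi_i^l(\zeta+\xi)+\frac\nu{2\omega}\|\xi\|^2\Big\}.$$
Write $h_i=h_i^T$.

We use the standard properties of the Moreau envelope. The function $h_i^l$ is convex and $\nu$-Lipschitz, its gradient is $(\nu/\omega)$-Lipschitz, and
$$\varphi_i^l-\nu\omega/2\le h_i^l\le\varphi_i^l .$$
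The minimizer satisfies $\|\xi\|\le\omega$, and $\nabla h_i^l(\zeta)=-\nu\xi/\omega$. If $T=1$, then $h_i$ is affine.

Fix a smooth function $\psi$ with values in $[0,1]$ that is compactly supported in $(0,1)^m$ and equals one at the center. Divide $\mathbb U$ into cubes of side $1/\lceil k^{1/m}\rceil$. Let $\psi_1,\dots,\psi_k$ be rescaled copies of $\psi$ on distinct cubes, and set
$$f(x,u)=\sum_{i=1}^k\psi_i(u)h_i(\zeta)-\tfrac G2t.\tag{14}$$
Then $g(x)=\max\{0,h_1(\zeta),\dots,h_k(\zeta)\}-Gt/2$. A constraint call selects the least $i$ maximizing $h_i(\zeta)$. It returns the center of cube $i$ if $h_i(\zeta)>0$, and $u=0$ otherwise.

**Lemma 10** (Admissibility of the instance). *There is $c_1>0$, depending only on $m$ and $s$, with the following property. Suppose that $A\ge40$,*
$$k^{1+2s/m}\,T\le c_1A^2,\qquad\text{and either}\quad T=1\quad\text{or}\quad80kT^2\le\kappa.\tag{15}$$
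*Then (14) satisfies (A1), (A3) and Assumption 3, with $\lambda\le2+\mu D/G$.*

*Proof.* For each $u$, at most one $\psi_i(u)$ is nonzero, and it lies in $[0,1]$. Hence $f(\cdot,u)$ is convex. It is affine if $T=1$. Otherwise its gradient has Lipschitz constant at most $\nu/\omega=80\varepsilon kT^2/r^2\le L$.

For $j\le\bar s+1$, the $u$-derivatives of order $j$ of $\sum_i\psi_i(u)\nabla h_i(\zeta)$ have norm at most $C\nu k^{j/m}$. Interpolating between orders $\bar s$ and $\bar s+1$ bounds its Hölder norm by $C\nu k^{s/m}$. Since $\nu=10G\sqrt{kT}/A$, this is at most $G/2$ when $c_1$ is small. The $t$-component of $\nabla f$ is the constant $-G/2$. This proves (A3) and Assumption 3.

At $\hat x=(0,D/2)$ we have $g(\hat x)\le10\varepsilon-GD/4\le-GD/8$, which gives (A1). Feasible points have $t\ge0$, so $F^*\ge0$. Evaluating (3) at $\hat x$ gives the bound on $\lambda$. ∎

A constraint call compares all $k$ functions, so it could reveal information about many hidden directions. We control this with a union bound over the possible sequences of maximizing indices.

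**Lemma 11** (Each query reveals at most one direction). *Let $(v_{ij})$ be a uniformly random orthonormal family, with $n\ge N+2(D/\omega)^2\log(6N^2k^N)$. Then a deterministic algorithm making $K<N$ queries returns an $\varepsilon$-solution with probability at most $1/3$.*

*Proof.* We first record a locality property. Suppose that $|\langle v_{ij},\zeta\rangle|\le\omega$ for all $j\ge l$. On the ball of radius $\omega$ about $\zeta$, term $l$ of $\varphi_i^T$ exceeds each later term by at least $\nu(a/(2T)-4\omega)=0$. Thus $\varphi_i^T=\varphi_i^l$ on this ball. Both proximal points lie in the ball, so
$$h_i(\zeta)=h_i^l(\zeta),\qquad\nabla h_i(\zeta)=\nabla h_i^l(\zeta).\tag{16}$$

The answer to either kind of query can be computed from one index $i\in[k]$ together with $h_i(\zeta)$ and $\nabla h_i(\zeta)$. We give the algorithm this information, and extend it arbitrarily to answer sequences that cannot occur. We regard its output as query $K+1$.

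For a fixed sequence $(i_1,\dots,i_K)\in[k]^K$, define an *ideal run* as follows. Let $l_q(i)$ be the number of occurrences of $i$ among $i_1,\dots,i_q$, capped at $T$. Query $q$ is answered with $i_q$ and with the value and gradient of $h_{i_q}^{l_q(i_q)}$.

In this run, the $\zeta$-component $\zeta_{q+1}$ of query $q+1$ depends only on the vectors $v_{ij}$ with $j\le l_q(i)$. Given these, each other vector is uniform on the unit sphere of a subspace of dimension at least $n-N$. By concentration on the sphere, for $j>l_q(i)$,
$$\Pr\big(|\langle v_{ij},\zeta_{q+1}\rangle|>\omega\big)\le2\exp\Big(-\frac{(n-N)\omega^2}{2D^2}\Big).$$
There are at most $N^2k^N$ choices of a sequence, a query and a vector. With probability at least $2/3$, none of these events occurs.

In that case, consider the index sequence produced by the real run. By (16) and induction on $q$, the real run coincides with the ideal run for this sequence. Since $K<kT$, some $i$ has $l_K(i)<T$. The output $x=(\zeta,t)$ then satisfies $|\langle v_{iT},\zeta\rangle|\le\omega$, and so
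$$h_i(\zeta)\ge\nu\Big(\frac a2-\frac{3\omega}2\Big)\ge\frac{5\nu a}{16}>3\varepsilon .$$

On the other hand, the point $(a\sum_{i,j}v_{ij},0)$ has norm $r$ and is feasible. Thus $F^*\le\mu r^2/2\le\varepsilon$. Every $\varepsilon$-solution therefore satisfies $h_i(\zeta)\le g(x)+F(x)\le3\varepsilon$, and the output is not one. ∎

**Theorem 12** (The rates cannot be improved). *There is $c>0$, depending only on $m$ and $s$, with the following property. Suppose that $A\ge1/c$ and $\kappa\le cA^4$, and let $n$ be sufficiently large. A polynomial in $A$ and $D/r$ suffices. For every randomized algorithm that makes at most $c\,\mathcal N(\varepsilon,r)$ queries, there is an instance (13)–(14) satisfying Assumptions 2 and 3 on which it returns an $\varepsilon$-solution with probability at most $1/3$.*

*Proof.* Apply Lemma 11 to each value of the random seed and average. By Lemma 10, it then suffices to satisfy (15) with $kT$ at least a constant multiple of $\mathcal N(\varepsilon,r)$. Since (15) implies $N\le c_1A^2$, the dimension required in Lemma 11 is polynomial. Put $\alpha=m/s$.

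(i) Take $T=1$ and $k=\lfloor(c_1A^2)^{\alpha/(\alpha+2)}\rfloor$. For small $c$ we have $k\ge1$, and (15) holds. This gives the first term of (4), up to a constant.

(ii) If $\kappa>0$, take
$$k=\Big\lfloor\big(80c_1^2A^4/\kappa\big)^{\alpha/(\alpha+4)}\Big\rfloor,\qquad T=\Big\lfloor\sqrt{\kappa/(80k)}\Big\rfloor .$$
Again $k\ge1$ for small $c$. If $T\ge1$, then $80kT^2\le\kappa$ and
$$k^{1+2/\alpha}T\le k^{(\alpha+4)/(2\alpha)}\sqrt{\kappa/80}\le c_1A^2 .$$
So (15) holds. Also $kT\ge\frac12\sqrt{k\kappa/80}$, which is at least a constant multiple of $A^{2\alpha/(\alpha+4)}\kappa^{2/(\alpha+4)}$. This is the second term of (4).

If $T=0$, then $\kappa<80k$, which implies $\kappa\le CA^{2\alpha/(\alpha+2)}$. The second term of (4) is then at most a constant multiple of the first, and (i) suffices. ∎

For $\mu=0$ and $r=D/2$, Theorem 12 matches Theorem 6(b) for all small $\varepsilon$, including the dependence on $G$, $L$ and $D$. Indeed, $\lambda\le2$ on these instances, and $\sqrt\kappa\le\mathcal N$ whenever $\kappa\le A^4$. For $\mu>0$ and $r=\sqrt{2\varepsilon/\mu}$, it gives $\Omega(\varepsilon^{-m/(m+2s)})$ and matches Theorem 6(c). This establishes every row of the table in Section 1.2.

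## 5. Conclusion

We determined, up to constant factors, the dimension-free number of constraint maximizations needed for smooth convex SIPs with Hölder dependence on a finite-dimensional index. It is always of lower order than $\varepsilon^{-2}$. One distributed algorithm attains this number together with the optimal number of objective evaluations, over any $B$-strongly connected sequence of digraphs.

Three questions remain open. The first is whether the same rates are possible with the constant number of stored vectors used in [1]. The second is the least number of rounds compatible with these rates when the constraints are private. The third is whether the exponent for $m<2s$ improves when the Hessian in $x$ is also smooth in the index, a condition that our hard instances do not satisfy uniformly.
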